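\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\allowdisplaybreaks

\def\x{\boldsymbol{x}}
\def\u{\boldsymbol{u}}
\def\v{\boldsymbol{v}}
\def\s{\boldsymbol{s}}
\def\w{\boldsymbol{w}}
\def\z{\boldsymbol{z}}
\def\e{\boldsymbol{e}}
\def\D{\mathcal{D}}
\def\TH{\boldsymbol{\theta}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Tight Log-Squared Complexity of Adaptive Plug-and-Play ADMM with Bounded Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The plug-and-play ADMM algorithm of Chan et al.\ multiplies its penalty by $\gamma>1$ whenever the residual fails to shrink by a factor $\eta<1$. For bounded denoisers and data terms with bounded gradient, Gavaskar and Chaudhury completed its convergence proof by bounding the residuals with a piecewise geometric sequence. In this letter, we determine how far that bound can be improved. For $\eta>1/2$, the worst-case number of iterations needed to reach residual $\epsilon$ is asymptotic to $\frac23\log^2(1/\epsilon)/(\log\gamma\,\log(1/\eta))$. For every $\gamma$ and $\eta$, the order $\log^2(1/\epsilon)$ is tight and the iterates can converge arbitrarily slowly. Linear convergence also fails for natural denoisers. Let $\gamma\le2$ and $\eta>\gamma^{-1/2}$, let the initial penalty be large, and use the exact MMSE denoiser of a gamma-type prior with a small shape parameter. Start from a nonnegative image with a zero pixel and a nonstationary positive pixel. Then, for least squares among other data terms, the error after $k$ iterations is $\exp(-(c+o(1))\sqrt{k})$ with an explicit $c$. Under the same parameter restrictions, a two-pixel inpainting problem has error $\Theta(k^{-1/2})$.
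\end{abstract}

\section{Introduction}
\label{sec:intro}

Images are commonly restored by minimizing $f+\lambda g$, where $f$ measures the fit to the data and $g$ is a regularizer. ADMM accesses $g$ only through its proximal map, and plug-and-play (PnP) ADMM \cite{Venkat} puts a Gaussian denoiser in the place of that map. With a fixed penalty, convergence is known under structural conditions on the denoiser \cite{Sreehari,Park}, and linear rates are known in contractive settings \cite{Ryu,Sinha}. Hurault \cite{Hurault} recently analyzed gradient-type PnP methods whose noise level decreases to a positive floor.

Chan, Wang and Elgendy \cite{Chan} require only that the denoiser move its input by $O(\sigma)$ at noise level $\sigma$. In exchange, they raise the penalty, and so lower $\sigma$, whenever the residual does not decrease enough. If the penalty is eventually always raised, or eventually never raised, the residuals decay geometrically. Gavaskar and Chaudhury \cite{GC} noticed that the remaining case, in which the rule switches forever, needs its own proof. They bounded the residuals by a summable sawtooth, called a piecewise geometric sequence (PGS). The same rule has since been used with score-based denoisers \cite{Shrestha}.

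A PGS bound says nothing about the widths of its teeth, so it gives no convergence rate for the iterates. It does bound the time needed to reach residual $\epsilon$, since $O(\log(1/\epsilon))$ teeth rise above $\epsilon$ and each stays there for $O(\log(1/\epsilon))$ iterations. Birgin and Mart\'inez \cite[Theorem 3.5]{BM} used this counting argument for an augmented Lagrangian method with a similar rule. We know of no matching lower bound for PnP-ADMM, and of no earlier work that decides whether the sawtooth is real or an artifact of the proof.

We show that it is real. We find the order of the worst-case complexity for all parameters, and its leading constant for $\eta>1/2$. We then compute the asymptotic rate for a family of minimum mean squared error (MMSE) denoisers, in a parameter range that includes $\gamma\le2$ with $\eta$ near $1$. This is of practical interest because \cite{Chan} works with $\gamma\in(1,2)$, and \cite{GC} observed persistent switching for $\eta$ near $1$.

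Section \ref{sec:background} recalls the algorithm, Section \ref{sec:results} states the results, and Section \ref{sec:proofs} contains the longer proofs.

\section{Background}
\label{sec:background}

Fix $\lambda,\rho_0>0$, $\gamma>1$ and $0<\eta<1$. For $k\ge0$, the algorithm updates $\TH_k=(\x_k,\v_k,\u_k)\in(\mathbb{R}^d)^3$ by
\begin{align}
\x_{k+1}&\in\arg\min_{\x}\ f(\x)+\frac{\rho_k}{2}\|\x-\v_k+\u_k\|^2,\label{eq:x}\\
\v_{k+1}&=\D_{\sigma_k}(\x_{k+1}+\u_k),\label{eq:v}\\
\u_{k+1}&=\u_k+\x_{k+1}-\v_{k+1},\label{eq:u}
\end{align}
where $\sigma_k=\sqrt{\lambda/\rho_k}$. Write $|\x|=\|\x\|/\sqrt d$ and
\[
D(\TH,\TH')=|\x-\x'|+|\v-\v'|+|\u-\u'|.
\]
The residual is $\Delta_{k+1}=D(\TH_k,\TH_{k+1})$. We set $\rho_1=\rho_0$ and, for $k\ge1$,
\begin{equation}
\label{eq:rule}
\rho_{k+1}=\begin{cases}
\gamma\rho_k,&\Delta_{k+1}\ge\eta\Delta_k\quad(C_1\text{ holds at }k),\\
\rho_k,&\Delta_{k+1}<\eta\Delta_k\quad(C_2\text{ holds at }k).
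\end{cases}
\end{equation}
As in \cite{GC}, $S_3$ denotes the case where both conditions hold infinitely often. Iteration $k$ has \emph{level} $j$ if $\rho_k=\rho_0\gamma^j$. The stopping test of \cite{Chan} ends the run at
\[
N(\epsilon)=\min\{k\ge1:\Delta_k\le\epsilon\}.
\]

\begin{assumption}
\label{asm:f}
The function $f$ is differentiable, with $|\nabla f(\x)|\le M$ for all $\x$.
\end{assumption}

\begin{assumption}
\label{asm:D}
$|\D_\sigma(\x)-\x|\le\sqrt K\sigma$ for all $\x$ and all $0<\sigma\le\sigma_0$.
\end{assumption}

Here $M,K>0$, and noise levels above $\sigma_0$ are never used. Under these assumptions, $(\TH_k)$ has a limit $\TH^*$ \cite{Chan,GC}.

We will work with the following quantities:
\begin{align*}
\s_{k+1}&=\v_{k+1}-\v_k,&\w_k&=\x_{k+1}-\v_k,\\
\z_{k+1}&=\x_{k+1}+\u_k,&\e_{k+1}&=\nabla f(\x_{k+1})/\rho_k.
\end{align*}
Thus $\z_{k+1}$ is the input to the denoiser. The optimality condition for \eqref{eq:x}, together with \eqref{eq:u}, gives
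\begin{equation}
\label{eq:z}
\z_{k+1}=\v_k-\e_{k+1},\qquad \u_{k+1}=-\s_{k+1}-\e_{k+1}.
\end{equation}
It follows that, for $k\ge1$,
\begin{gather}
\w_k=\z_{k+1}-\z_k=\s_k+\e_k-\e_{k+1},\label{eq:w}\\
\Delta_{k+1}=|\s_k+\w_k-\w_{k-1}|+|\s_{k+1}|+|\s_{k+1}-\w_k|.\label{eq:Delta}
\end{gather}
Assumption \ref{asm:f} gives $|\e_{k+1}|\le M\sigma_k^2/\lambda$. Hence, for $k\ge2$,
\begin{equation}
\label{eq:Phi}
\begin{aligned}
\Delta_{k+1}&=\Phi_{k+1}+O(\sigma_k^2),\\
\Phi_{k+1}&:=|2\s_k-\s_{k-1}|+|\s_{k+1}|+|\s_{k+1}-\s_k|.
\end{aligned}
\end{equation}
The next lemma is the estimate of \cite{Chan,GC} in the form we need. Throughout, $\alpha=\gamma^{-1/2}$.

\begin{lemma}
\label{lem:basic}
Under Assumptions \ref{asm:f} and \ref{asm:D}, $\sum_{i\ge k}\Delta_i\le C\sigma_k$ for $k\ge3$. The constant $C$ depends only on $M,K,\lambda,\gamma,\eta$ and an upper bound on $\sigma_0$.
\end{lemma}

\begin{proof}
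Since $\u_{k+1}=\z_{k+1}-\D_{\sigma_k}(\z_{k+1})$, \eqref{eq:z} gives $|\s_{k+1}|=O(\sigma_k)$. By \eqref{eq:Phi}, $\Delta_i=O(\sigma_i)$ for $i\ge3$. Within one level the residuals shrink by at least the factor $\eta$ per iteration, and from one level to the next $\sigma_i$ shrinks by the factor $\alpha$. Summing the two geometric series gives the claim.
\end{proof}

In particular, the \emph{monotone} rule $\rho_{k+1}=\gamma\rho_k$ of \cite{Chan}, for which $\Delta_k=O(\alpha^k)$, converges linearly and has $N(\epsilon)=O(\log(1/\epsilon))$.

\section{Main Results}
\label{sec:results}

\subsection{The worst case}

Fix $d,M,K,\lambda,\rho_0,\gamma,\eta$. Let $N^*(\epsilon)$ be the supremum of $N(\epsilon)$ over all $\TH_0$, $f$ and $(\D_\sigma)$ that satisfy Assumptions \ref{asm:f} and \ref{asm:D}. Put
\[
L=\log(1/\epsilon),\qquad Q=\frac{L^2}{\log\gamma\,\log(1/\eta)}.
\]

\begin{theorem}
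\label{thm:worst}
As $\epsilon\to0$,
\begin{align*}
N^*(\epsilon)&=\tfrac23Q+O(L)&&\text{if }\eta>\tfrac12,\\
\tfrac13Q-O(L)\le N^*(\epsilon)&\le\tfrac23Q+O(L)&&\text{for every }\eta.
\end{align*}
The lower bounds hold with linear $f$ and infinitely differentiable $\D_\sigma$.
\end{theorem}

Counting teeth as in Section \ref{sec:intro} gives only $Q+O(L)$. The improvement comes from the next lemma. It shows that a tooth of height $\sigma_k$ uses up two penalty increases, while a single increase allows only a tooth of height $O(\sigma_k^2)$. The worst case uses teeth of the second kind until $\rho_k$ is about $\epsilon^{-2/3}$, and teeth of the first kind afterwards.

\begin{lemma}
\label{lem:two}
Under Assumptions \ref{asm:f} and \ref{asm:D}, if $k\ge3$ and $C_2$ holds at $k+1$, then $\Delta_{k+1}\le8\Delta_k+O(\sigma_k^2)$.
\end{lemma}

\begin{proof}
Both $|\s_k|$ and $|2\s_k-\s_{k-1}|$ are at most $|\s_k|+|\s_k-\s_{k-1}|\le\Phi_k$. Therefore
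\begin{align*}
\Phi_{k+1}&\le2|\s_{k+1}|+2\Phi_k,\\
\Phi_{k+2}&\ge|2\s_{k+1}-\s_k|+|\s_{k+1}|\ge3|\s_{k+1}|-\Phi_k.
\end{align*}
So $\Phi_{k+2}\ge\frac32\Phi_{k+1}-4\Phi_k$. Now use \eqref{eq:Phi} and $\Delta_{k+2}<\Delta_{k+1}$.
\end{proof}

A small residual does not mean that the run is near its limit, because another tooth may follow. In fact, the iterates obey no rate at all.

\begin{theorem}
\label{thm:slow}
Let $\epsilon_k\to0$. For any $d,K,\lambda,\rho_0,\gamma,\eta$, there are infinitely differentiable denoisers satisfying Assumption \ref{asm:D} such that the run with $f=0$ and $\TH_0=0$ has $D(\TH_k,\TH^*)\ge\epsilon_k$ for all large $k$.
\end{theorem}

\subsection{Exact MMSE denoisers}

The denoisers behind Theorems \ref{thm:worst} and \ref{thm:slow} are designed separately at each noise level and have no uniform Lipschitz bound. We now turn to denoisers that come from a single prior. Let the pixels be independent with probability density
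\begin{equation}
\label{eq:prior}
p(x)=(1+\kappa\sgn x)\,|x|^{a-1}e^{-\phi(x)},
\end{equation}
where $0<a<1$, $0<\kappa\le1$ and $\phi$ is Lipschitz. The choice $\kappa=1$, $\phi(x)=|x|+\text{const}$ is the gamma prior with shape $a$. The MMSE denoiser applies
\[
\psi_\sigma(z)=\mathbb{E}[X\mid X+\sigma G=z]
\]
to each pixel, where $X\sim p$ and $G$ is an independent standard Gaussian. For $\kappa<1$ and $\sigma_0\le1$, it satisfies Assumption \ref{asm:D} (Lemma \ref{lem:mmse} below).

In the next two theorems we assume that
\begin{equation}
\label{eq:range}
1<\gamma\le2,\qquad \gamma^{-1/2}<\eta<1,\qquad a\le a_0,
\end{equation}
where $a_0>0$ depends only on $\gamma$ and $\eta$. We say that a run \emph{starts near} $\bar\x$ if $D(\TH_0,(\bar\x,\bar\x,0))\le\sigma_0^2$.

\begin{theorem}
\label{thm:mmse}
Assume \eqref{eq:range} and use the MMSE denoiser of \eqref{eq:prior}. Let $f$ be a least-squares term, or any $C^1$ function satisfying Assumption \ref{asm:f}. Let $\bar\x\ge0$ have at least one zero entry, and let $\phi$ be $C^1$ near its positive entries. Suppose that
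\begin{equation}
\label{eq:nonstat}
\partial_if(\bar\x)\ne\lambda(\log p)'(\bar x_i)\quad\text{for some $i$ with }\bar x_i>0.
\end{equation}
If $\rho_0$ is large enough, then every run that starts near $\bar\x$ is in case $S_3$, converges, and satisfies
\begin{align*}
\log D(\TH_k,\TH^*)&\sim-\sqrt{3k\log\gamma\,\log(1/a)}&&(k\to\infty),\\
N(\epsilon)&\sim\frac{L^2}{12\log\gamma\,\log(1/a)}&&(\epsilon\to0).
\end{align*}
Moreover, $D(\TH_{N(\epsilon)},\TH^*)=\Theta(\sqrt\epsilon)$.
\end{theorem}

So one fixed problem, with an open set of initial states, already needs order $\log^2(1/\epsilon)$ iterations. No geometric sequence bounds its residuals.

The mechanism is as follows. At noise level $\sigma$, a dark pixel is attracted at rate $a$ to a point proportional to $\sigma$. Meanwhile, a bright pixel drifts by about $\sigma^2$ per iteration. When the dark pixel has settled, the drift triggers $C_1$. This changes $\sigma$, moves the attracting point, and sends the residual from order $\sigma^2$ back up to order $\sigma$. A weaker drift makes each tooth wider, as in the following example.

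\begin{theorem}
\label{thm:inpaint}
Assume \eqref{eq:range}. Let $d=2$, $f(\x)=x_1$, and use the MMSE denoiser of
\[
p(x)\propto(1+\kappa\sgn x)\min\{|x|,1\}^{a-1}e^{-\max\{|x|-3,\,0\}}.
\]
If $\rho_0$ is large enough, then every run that starts near $\bar\x=(0,3/2)$ converges and satisfies
\[
D(\TH_k,\TH^*)=\Theta(k^{-1/2}),\quad D(\TH_{N(\epsilon)},\TH^*)=\Theta(L^{-1/2}).
\]
\end{theorem}

This prior has the form \eqref{eq:prior}. The data term is the Poisson negative log-likelihood when the first pixel records no photon and the second is missing. Here, halving the order of the error at termination requires raising the tolerance to a fixed power.

\section{Proofs}
\label{sec:proofs}

Write $\ell=\log\gamma$ and
\[
W(h)=\max\{L-h,\ L/2-h/4,\ 0\}.
\]
The first two expressions cross at $h=2L/3$. Hence $\int_0^\infty W=\frac49L^2+\frac29L^2$, and
\begin{equation}
\label{eq:W}
\sum_{j\ge0}W(j\ell)=\frac{2L^2}{3\ell}+O(L).
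\end{equation}

\subsection{The upper bound in Theorem \ref{thm:worst}}

Let $4\le n<N(\epsilon)$, and consider the iterations $k=3,\ldots,n-1$. By Lemma \ref{lem:basic},
\begin{equation}
\label{eq:telescope}
\sum_{k=3}^{n-1}\log\frac{\Delta_{k+1}}{\Delta_k}=\log\frac{\Delta_n}{\Delta_3}\ge-L-O(1).
\end{equation}
Since $\epsilon<\Delta_k\le C\sigma_k$, all their levels are at most $2L/\ell+O(1)$. Distinct $C_1$ iterations have distinct levels, so there are $O(L)$ of them. Group these into maximal strings of consecutive iterations.

A string $k,\ldots,k+m-1$ with levels $j,\ldots,j+m-1$ contributes $\log(\Delta_{k+m}/\Delta_k)$ to \eqref{eq:telescope}. By Lemma \ref{lem:basic}, this is at most $L-(j+m)\ell/2+O(1)$. In particular, the last string contributes $O(L)$. If $m\ge2$, the bound is at most
\[
W(j\ell)+W((j+1)\ell)+O(1).
\]
If $m=1$ and the string is not the last, then $C_2$ holds at $k+1$. Lemma \ref{lem:two} then bounds the contribution by
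\[
\log\big(8+O(\gamma^{-j}/\epsilon)\big)\le W(j\ell)+O(1).
\]
No level is counted twice. By \eqref{eq:W}, the $C_1$ iterations contribute at most $2L^2/(3\ell)+O(L)$ in total. Each $C_2$ iteration contributes less than $-\log(1/\eta)$. Thus \eqref{eq:telescope} gives $n\le\frac23Q+O(L)$. \hfill$\square$

\subsection{The lower bounds in Theorem \ref{thm:worst}, and Theorem \ref{thm:slow}}

It suffices to take $d=1$, since copying a scalar problem into every coordinate leaves $D$ unchanged. Let $f(x)=\mu x$ with $0\le\mu\le M$. We prescribe the increments $s_1,s_2,\ldots$ one at a time, in place of \eqref{eq:v}. The rest of the run is determined by \eqref{eq:x}, \eqref{eq:u} and \eqref{eq:rule}, and \eqref{eq:w} becomes
\begin{equation}
\label{eq:wlin}
w_k=s_k+\mu/\rho_{k-1}-\mu/\rho_k.
\end{equation}

\begin{lemma}
\label{lem:realize}
Suppose that a finite or infinite prescribed run uses each level finitely often, has $w_k>0$ for $k\ge1$, and satisfies $|s_{k+1}|+\mu/\rho_k\le\sqrt K\sigma_k$ for $k\ge0$. Then it is generated by infinitely differentiable denoisers satisfying Assumption \ref{asm:D}.
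\end{lemma}

\begin{proof}
By \eqref{eq:w}, the inputs $z_{k+1}$ are distinct. Set
\[
\D_\sigma(z)=z-\sum_{k:\,\sigma_k=\sigma}u_{k+1}\chi_k(z),
\]
where the $\chi_k$ in each sum are smooth bumps with disjoint supports, values in $[0,1]$, and $\chi_k(z_{k+1})=1$. Then $\D_{\sigma_k}(z_{k+1})=v_{k+1}$, and \eqref{eq:z} gives $|u_{k+1}|\le\sqrt K\sigma_k$.
\end{proof}

\emph{1) Arbitrary $\eta$.} Take $\mu=0$, $\TH_0=0$ and $0<q<\eta$. Let $H_i=\sqrt K\sigma_0\alpha^{3(i+1)}$ for $i\ge0$. Given $0=n_0<n_1<\cdots$, define block $i$ by
\[
s_{n_i+r}=H_iq^{r-1},\qquad 1\le r\le n_{i+1}-n_i.
\]
For $r\ge3$, \eqref{eq:Delta} gives $\Delta_{n_i+r}=H_iq^{r-3}(|2q-1|+q)$. So, among $k=n_i,\ldots,n_{i+1}-1$, condition $C_1$ can hold only at the first three. These iterations therefore have level at most $3(i+1)$, and $0<s_{k+1}\le H_i\le\sqrt K\sigma_k$.

For Theorem \ref{thm:worst}, use the blocks with $H_i>\epsilon$, and keep in each the terms that exceed $\epsilon$. Lemma \ref{lem:realize} applies. Since $\Delta_k\ge s_k$,
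\[
N(\epsilon)\ge\sum_{i:\,H_i>\epsilon}\frac{\log(H_i/\epsilon)}{\log(1/q)}=\frac{L^2/(3\ell)-O(L)}{\log(1/q)}.
\]
Taking $q=\eta e^{-1/L}$ gives $\frac13Q-O(L)$.

For Theorem \ref{thm:slow}, fix $q$. Choose each $n_i$, $i\ge1$, so large that $\Delta_{n_i}<H_i$ and $\epsilon_k\le H_{i+1}$ for all $k\ge n_i$. Then $C_1$ holds at $n_i$, so each level is used finitely often and Lemma \ref{lem:realize} applies. All increments are positive. Hence, for $n_i\le k\le n_{i+1}$, we have $v^*-v_k\ge H_{i+1}\ge\epsilon_k$.

\emph{2) The sharp constant.} Let $\eta>1/2$, and let $\epsilon$ be so small that $q=\eta e^{-1/L}\ge1/2$. The constant $\mu>0$ is fixed below. Call an index $n$ \emph{ready} if
\[
\rho_n=\rho_{n-1},\quad 0<s_n\le w_{n-1}\le2s_n,\quad \epsilon<\Delta_n\le2\epsilon.
\]
Then $w_n=s_n\le2\epsilon$. Take $v_0=0$, choose $u_0$ so that $w_0=2\epsilon$, and put $x_0=x_1$ and $s_1=\epsilon$. Then $\Delta_1=2\epsilon$, so the index $1$ is ready. We pass from one ready index to the next by a jump followed by a descent.

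\emph{Descent.} Suppose that an index $m$ satisfies
\begin{equation}
\label{eq:descent}
s_m+w_m=w_{m-1},\qquad \epsilon<h:=w_m<\eta\Delta_m.
\end{equation}
Define $\tau_0=1$ and $3\tau_i=\tau_{i-1}+q^i$. By induction, $q^i/2\le\tau_i\le2q^{i+1}$, which implies $\tau_i\le\tau_{i-1}\le2\tau_i$. Set $s_{m+i}=h\tau_i$ for $i\ge1$.

By \eqref{eq:Delta}, $\Delta_{m+1}=h$. So $C_2$ holds at $m$, and $w_{m+1}=s_{m+1}$. Inductively,
\[
\Delta_{m+i+1}=h(3\tau_i-\tau_{i-1})=hq^i,
\]
and $C_2$ keeps holding. We stop at the first index after $m$ whose residual is at most $2\epsilon$. This index is ready, because $q\ge1/2$. The descent takes at least $\log(h/2\epsilon)/\log(1/q)$ iterations.

For the jumps, let $n$ be ready and put $b=\mu(1-1/\gamma)/\rho_n$.

\emph{Low jump.} Suppose that $(2\eta-1)b>2\epsilon$, and set $s_{n+1}=(s_n-b)/2$. Then
\[
\Delta_{n+1}\ge|s_{n+1}|+|s_{n+1}-s_n|=b>\Delta_n,
\]
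so $C_1$ holds at $n$. By \eqref{eq:wlin}, $w_{n+1}=(s_n+b)/2$, which lies strictly between $\epsilon$ and $\eta b$. Thus \eqref{eq:descent} holds with $m=n+1$ and $h\ge b/2$. One level has been used.

\emph{High jump.} Suppose that $H:=\mu\sigma_n\ge2\epsilon$, and set $s_{n+1}=H$. Then
\[
\Delta_{n+1}=2H+s_n-w_{n-1}\in[H,2H].
\]
So $C_1$ holds at $n$, and $w_{n+1}=H+b$. Next set $s_{n+2}=(H+b-b/\gamma)/2$. Then
\[
\Delta_{n+2}=3H+2b-s_n\ge2H+2b.
\]
So $C_1$ holds at $n+1$, and
\[
w_{n+2}=(H+b+b/\gamma)/2\le\Delta_{n+2}/2.
\]
Thus \eqref{eq:descent} holds with $m=n+2$ and $h>H/2$. Two levels have been used.

Use low jumps while the level $j$ satisfies $j\ell\le2L/3$. This is allowed for small $\epsilon$, since $b$ is then at least a constant times $\epsilon^{2/3}$. Afterwards, use high jumps as long as $H\ge2\epsilon$, that is, up to $j\ell=2L-O(1)$.

All residuals exceed $\epsilon$, and all $w_k$ are positive. For $k\ge1$ we have $|s_{k+1}|=O(\mu\sigma_k)$, uniformly in $\epsilon$. Hence Lemma \ref{lem:realize} applies for a small fixed $\mu$ and all small $\epsilon$.

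A low jump at level $j$ has $\log(h/2\epsilon)\ge W(j\ell)-O(1)$. A high jump has $\log(h/2\epsilon)\ge W(j\ell)+W((j+1)\ell)-O(1)$. By \eqref{eq:W},
\[
N(\epsilon)\ge\frac{2L^2/(3\ell)-O(L)}{\log(1/\eta)+1/L}=\tfrac23Q-O(L).
\]
This completes the proofs of Theorems \ref{thm:worst} and \ref{thm:slow}. \hfill$\square$

\subsection{Properties of the MMSE denoiser}

\begin{lemma}
\label{lem:mmse}
There is an absolute constant $C_0$ such that the following hold for the prior \eqref{eq:prior} whenever $\delta:=C_0a<1$.
\begin{enumerate}
\item[(i)] $|\psi_\sigma(z)-z|=O(\sigma)$, uniformly for $\sigma\le1$ and $z\ge-\sigma$. If $\kappa<1$, this holds uniformly for all $z$.
\item[(ii)] As $\sigma\to0$, $T_\sigma(t):=\psi_\sigma(\sigma t)/\sigma$ converges in $C^1[-1,1]$ to a function $T$ with $|T|\le\delta$ and $0<T'\le\delta$. Its unique fixed point $t_*$ is positive, and $T'(t_*)=a$.
\item[(iii)] As $\sigma\to0$, $\psi_\sigma(z)-z=\sigma^2((\log p)'(z)+o(1))$, locally uniformly on any open subset of $(0,\infty)$ where $\phi$ is $C^1$.
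\end{enumerate}
Part (i) does not need $\delta<1$.
\end{lemma}

\begin{proof}
(i) Let $t=z/\sigma$, and let $\Lambda$ be the Lipschitz constant of $\phi$. Substitute $x=z+\sigma y$ in the posterior mean, and restrict the normalizing integral to $1\le y\le2$. This gives
\[
\frac{|\psi_\sigma(z)-z|}{\sigma}\le C\,\frac{\int|y|\,e^{\Lambda|y|-y^2/2}\,|t+y|^{a-1}dy}{\int_1^2|t+y|^{a-1}dy}.
\]
If $\kappa=1$, we have used $t+y\ge0$ in the denominator. The denominator is at least $(|t|+2)^{a-1}$. The numerator is bounded for $|t|\le2$. For $|t|>2$, the region $|t+y|\ge|t|/2$ contributes $O(|t|^{a-1})$. On the remaining region $|y|\ge|t|/2$, so its contribution decays faster than any power of $|t|$.

(ii) Let $\pi(y)=(1+\kappa\sgn y)|y|^{a-1}$. The values $T_\sigma(t)$ and $T_\sigma'(t)$ are the mean and variance of the density proportional to $\pi(y)e^{-\phi(\sigma y)}e^{ty-y^2/2}$. By dominated convergence, they converge uniformly on $[-1,1]$ to $T=I_1/I_0$ and $T'=I_2/I_0-T^2>0$, where
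\[
I_n(t)=\int y^n\pi(y)e^{ty-y^2/2}dy.
\]
On $[-1,1]$ we have $I_0\ge e^{-3/2}/a$, while $|I_1|$ and $I_2$ are bounded by an absolute constant. This gives $C_0$. Thus $T$ is a contraction of $[-1,1]$. Since $\kappa>0$, we have $T(0)>0$ and hence $t_*>0$. Finally, $(y\pi(y))'=a\pi(y)$, so integration by parts gives $aI_0=I_2-tI_1$. Therefore
\[
T'(t)=a+T(t)\,(t-T(t)),
\]
and $T'(t_*)=a$.

(iii) Let $\varphi_\sigma$ be the centered Gaussian density with variance $\sigma^2$, and let $p_\sigma=p*\varphi_\sigma$. Tweedie's formula \cite{Efron} states that $\psi_\sigma(z)=z+\sigma^2p_\sigma'(z)/p_\sigma(z)$. On the given set, $p_\sigma\to p$ locally in $C^1$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:mmse} and \ref{thm:inpaint}}

Let $Z$ and $P$ index the zero and the positive entries of $\bar\x$. A superscript $Z$ or $P$ means that the other entries are set to zero. We take $a_0$ small enough that $\delta\le1/40$, and reduce it further in Step 2. After the problem is fixed, we take $\sigma_0$ small. No constant below depends on $\sigma_0$.

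We may assume that Assumptions \ref{asm:f} and \ref{asm:D} hold. Indeed, if $f$ is a least-squares term, replace it by a Huber loss that agrees with it on a ball around $\bar\x$. If $\kappa=1$, redefine $\psi_\sigma(z)=z$ for $z<-\sigma$. Step 1 shows that the modified run stays inside the ball and has no input below $-\sigma_k$. Since both losses are convex, it is then also the original run.

\emph{Step 1: The two kinds of pixels.} Put $\s_0=\s_{-1}=0$. Since the run starts near $\bar\x$, \eqref{eq:Phi} also holds for $k=0,1$, and $\Delta_1,\Delta_2=O(\sigma_0)$. By Lemma \ref{lem:basic}, all $\x_k$, $\v_k$ and $\z_k$ are within $O(\sigma_0)$ of $\bar\x$.

In Theorem \ref{thm:mmse}, \eqref{eq:z} and Lemma \ref{lem:mmse}(iii) give, for $i\in P$,
\[
s_{k+1,i}=-\sigma_k^2\big(\partial_if(\bar\x)/\lambda-(\log p)'(\bar x_i)+o(1)\big),
\]
where $o(1)$ tends to zero with $\sigma_0$, uniformly in $k$. By \eqref{eq:nonstat},
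\begin{equation}
\label{eq:driftA}
c\sigma_k^2\le|\s_{k+1}^P|\le C\sigma_k^2.
\end{equation}

In Theorem \ref{thm:inpaint}, $s_{k+1,2}=\psi_\sigma(z)-z$ with $\sigma=\sigma_k$ and $z=v_{k,2}\in[5/4,7/4]$. We have
\[
\psi_\sigma(z)-z=\frac{1}{p_\sigma(z)}\int(x-z)\,(p(x)-p(1))\,\varphi_\sigma(x-z)\,dx,
\]
and $p_\sigma(z)\to p(1)$ uniformly. The integrand vanishes on $[1,3]$, so the integral is $O(\sigma^{-1}e^{-1/(32\sigma^2)})$. The integrand is negative on $(0,1)$, and the interval $[0.8,0.9]$ alone contributes at least $c\sigma^{-1}e^{-0.95^2/(2\sigma^2)}$ in magnitude. The regions $x<0$ and $x>3$ contribute only $O(\sigma^{-1}e^{-1.25^2/(2\sigma^2)})$. Hence
\begin{equation}
\label{eq:driftB}
e^{-1/\sigma_k^2}\le|\s_{k+1}^P|\le e^{-1/(40\sigma_k^2)}.
\end{equation}
In both theorems, $\Delta_{k+1}\ge|\s^P_{k+1}|$ is bounded below at each level. So $C_1$ holds infinitely often, and $\sigma_k\to0$.

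Now let $i\in Z$. We claim that, for all $k\ge0$,
\begin{equation}
\label{eq:dark}
|v_{k+1,i}-t_*\sigma_k|\le4\delta t_*\sigma_k.
\end{equation}
Suppose that $|v_{k,i}|\le2t_*\sigma_k$, which is true for $k=0$. Then $t=z_{k+1,i}/\sigma_k$ satisfies $|t|\le2t_*+O(\sigma_k)<1$. By Lemma \ref{lem:mmse}(ii), $|T_{\sigma_k}(t)-t_*|\le3\delta t_*+o(1)$, which gives \eqref{eq:dark}. As $\gamma\le2$, it follows that $|v_{k+1,i}|\le1.1\sqrt2\,t_*\sigma_{k+1}\le2t_*\sigma_{k+1}$, which continues the induction.

By \eqref{eq:dark}, $v_i^*=0$. Together with Lemma \ref{lem:basic}, this yields
\begin{equation}
\label{eq:error}
D(\TH_k,\TH^*)=\Theta(\sigma_k).
\end{equation}

\emph{Step 2: The switching pattern.} Define $\hat s_{k+1}=\sigma_k-\sigma_{k-1}$, with $\sigma_{-1}=0$ and $\hat s_0=\hat s_{-1}=0$. Let $\hat\Phi_k$ be given by the formula for $\Phi_k$, with $\hat s$ in place of $\s$. Let $\nu=(\#Z/d)^{1/2}$. By \eqref{eq:Phi} and Step 1, for small $\sigma_0$,
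\begin{equation}
\label{eq:ideal}
\Delta_{k+1}=\nu t_*\big(\hat\Phi_{k+1}+O(\delta\sigma_k)\big),
\end{equation}
where the implied constant is absolute.

Below we make finitely many comparisons of $\hat\Phi_{k+1}$ with $\eta\hat\Phi_k$. Each is strict, with a margin, relative to $\sigma_k$, that depends only on $\gamma$ and $\eta$. For small $a_0$, \eqref{eq:ideal} shows that the actual tests have the same outcomes. Put $\beta=1-\alpha$. By \eqref{eq:range}, $0.7<\alpha<\eta$ and $\beta<0.3$.

At the start of the run, in units of $\sigma_0$, we compute successively
\[
\begin{array}{c|cccccc}
k&0&1&2&3&4&5\\\hline
\hat s_{k+1}&1&0&-\beta&0&0&0\\
\hat\Phi_{k+1}&2&3&1+2\beta&3\beta&\beta&0\\
\text{test}&&C_1&C_2&C_2&C_2&C_2
\end{array}
\]
The ratios in the last four tests are all below $0.6$.

Next, suppose that $C_1$ holds at $n$, after at least four consecutive $C_2$ iterations. Then $\hat s_{n-1}=\hat s_n=\hat s_{n+1}=0$ and $\hat\Phi_{n+1}=0$. In units of $\beta\sigma_n$, we compute
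\[
\begin{array}{c|cccccc}
k-n&1&2&3&4&5&6\\\hline
-\hat s_{k+1}&1&\alpha&\alpha^2&0&0&0\\
\hat\Phi_{k+1}&2&3&3\alpha-1&3\alpha^2-\alpha&\alpha^2&0\\
\text{test}&C_1&C_1&C_2&C_2&C_2&C_2
\end{array}
\]
The ratios in the last four tests are $\alpha-1/3$, $\alpha$, $\alpha/(3\alpha-1)$ and $0$. None exceeds $\alpha<\eta$.

By induction, after the increase at $k=1$ the run alternates between a \emph{quiet phase} of at least four $C_2$ iterations and exactly three $C_1$ iterations. In particular, case $S_3$ holds. Quiet phase number $j\ge0$ has noise level $\sigma_0\alpha^{3j+1}$.

\emph{Step 3: The end of a quiet phase.} Consider a quiet phase $r,\ldots,n-1$ with noise level $\sigma$. Thus $n\ge r+4$ and $C_1$ holds at $n$. Put $y_k=|\s_k^Z|$. Since $\sigma_{r-1}=\sigma/\alpha$, \eqref{eq:dark} gives $y_{r+1}=\Theta(\sigma)$ for small $a_0$.

For $r<k\le n$, the same denoiser is applied to $\z_k$ and $\z_{k+1}$. By \eqref{eq:w} and the mean value theorem,
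\begin{equation}
\label{eq:mvt}
s_{k+1,i}=A_{k,i}\,w_{k,i}\qquad(i\in Z),
\end{equation}
where $A_{k,i}$ is a value of $T_\sigma'$ between $z_{k,i}/\sigma$ and $z_{k+1,i}/\sigma$. By Lemma \ref{lem:mmse}(ii), $a_-\le A_{k,i}\le2\delta$ for a constant $a_->0$.

Let $\omega=\sigma^2$ in Theorem \ref{thm:mmse}, and $\omega=e^{-1/(40\sigma^2)}$ in Theorem \ref{thm:inpaint}. For $r<k\le n$, we have $\w_k=\s_k+O(\omega)$. In the second theorem we even have $\w_k=\s_k$, since $f$ is linear. Also, $|\s_k^P|=O(\omega)$ for $r<k\le n+1$. Hence $y_{k+1}\le2\delta y_k+O(\omega)$, and \eqref{eq:Delta} gives
\begin{align*}
\Delta_{n+1}&\le y_{n-1}+3y_n+2y_{n+1}+O(\omega)\\
&\le12\delta\,y_{n-2}+O(\omega),\\
\Delta_n&\ge y_{n-2}-2y_{n-1}-O(\omega)\\
&\ge(1-4\delta)\,y_{n-2}-O(\omega).
\end{align*}
Now $\Delta_{n+1}\ge\eta\Delta_n$, while $12\delta\le0.3<0.63<\eta(1-4\delta)$. Therefore
\begin{equation}
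\label{eq:trough}
y_{n-2}=O(\omega),\qquad\Delta_n=O(\omega).
\end{equation}

\emph{Step 4: Theorem \ref{thm:mmse}.} Fix $0<\zeta<a$. For $i\in Z$ and $r<k\le n$,
\[
|z_{k+1,i}/\sigma-t_*|\le\delta\,|z_{k,i}/\sigma-t_*|+o(1)\qquad(\sigma\to0).
\]
Recall that $T'(t_*)=a$. So, in all late phases, $|A_{k,i}-a|\le\zeta$ except during the first $O_\zeta(1)$ iterations. Unrolling \eqref{eq:mvt} gives, for $r<k\le n$,
\[
c_\zeta\sigma(a-\zeta)^{k-r}-O(\sigma^2)\le y_k\le C_\zeta\sigma(a+\zeta)^{k-r}+O(\sigma^2).
\]
The left inequality and \eqref{eq:trough} imply
\[
n-r\ge\frac{\log(1/\sigma)}{\log(1/(a-\zeta))}-O_\zeta(1).
\]
By the right inequality, if the phase lasts $\log(1/\sigma)/\log(1/(a+\zeta))+3$ iterations, then its residual has fallen to $O_\zeta(\sigma^2)$. By \eqref{eq:driftA}, only $O_\zeta(1)$ further $C_2$ iterations are then possible. As $\zeta$ is arbitrary,
\[
n-r\sim\frac{\log(1/\sigma)}{\log(1/a)}.
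\]

Phase $j$ has $\log(1/\sigma)\sim3j\ell/2$. Summing the lengths, it ends at iteration
\begin{equation}
\label{eq:time}
(1+o(1))\,\frac{3\ell j^2}{4\log(1/a)}.
\end{equation}
Hence $\log(1/\sigma_k)\sim\sqrt{3k\ell\log(1/a)}$, and \eqref{eq:error} gives the stated rate.

By \eqref{eq:driftA} and \eqref{eq:trough}, the residual is always at least $c\sigma_k^2$, and it is $O(\sigma_k^2)$ at the end of each phase. So the run stops when $\sigma_k^2=\Theta(\epsilon)$, that is, at $j=L/(3\ell)+O(1)$. Substituting in \eqref{eq:time} and \eqref{eq:error} gives the other two claims.

\emph{Step 5: Theorem \ref{thm:inpaint}.} Here \eqref{eq:mvt} gives $y_{k+1}\ge a_-y_k$. So \eqref{eq:trough} forces $n-r\ge c/\sigma^2$. Conversely, \eqref{eq:driftB} and the definition of $C_2$ give
\[
e^{-1/\sigma^2}\le\Delta_n\le\eta^{n-r}\Delta_r,
\]
so $n-r\le C/\sigma^2$. The phase lengths therefore grow geometrically, and $k=\Theta(\sigma_k^{-2})$ as $k\to\infty$.

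By \eqref{eq:driftB} and \eqref{eq:trough}, the residual is always at least $\exp(-C/\sigma_k^2)$, and it is at most $\exp(-c/\sigma_k^2)$ at the end of each phase. So the run stops when $\sigma_k^{-2}=\Theta(L)$. Both claims now follow from \eqref{eq:error}. \hfill$\square$

\section{Conclusion}
\label{sec:conc}

The piecewise geometric bound of \cite{GC} cannot be replaced by a geometric one. Under the assumptions of that paper, the worst-case stopping time has order $\log^2(1/\epsilon)$, with leading term $\frac23Q$ when $\eta>1/2$, and the iterates admit no convergence rate. In the range \eqref{eq:range}, and for the initial states described above, the sawtooth also occurs with exact MMSE denoisers. On those problems, the monotone rule converges linearly and the adaptive rule does not. These comparisons concern the speed with which each rule approaches its own limit, and not the quality of that limit. We have not determined the leading constant for $\eta\le1/2$, or the behavior of the MMSE examples outside \eqref{eq:range}.

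\begin{thebibliography}{99}

\bibitem{Venkat}
S.~V. Venkatakrishnan, C.~A. Bouman, and B.~Wohlberg, ``Plug-and-play priors for model based reconstruction,'' in \emph{Proc. IEEE GlobalSIP}, 2013, pp. 945--948.

\bibitem{Sreehari}
S.~Sreehari \emph{et al.}, ``Plug-and-play priors for bright field electron tomography and sparse interpolation,'' \emph{IEEE Trans. Comput. Imag.}, vol.~2, no.~4, pp. 408--423, 2016.

\bibitem{Park}
C.~Park, S.~Shoushtari, W.~Gan, and U.~S. Kamilov, ``Convergence of nonconvex PnP-ADMM with MMSE denoisers,'' arXiv:2311.18810, 2023.

\bibitem{Ryu}
E.~K. Ryu, J.~Liu, S.~Wang, X.~Chen, Z.~Wang, and W.~Yin, ``Plug-and-play methods provably converge with properly trained denoisers,'' in \emph{Proc. ICML}, 2019.

\bibitem{Sinha}
A.~Sinha, B.~Kumar, C.~D. Athalye, and K.~N. Chaudhury, ``Linear convergence of plug-and-play algorithms with kernel denoisers,'' arXiv:2505.15318, 2025.

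\bibitem{Hurault}
S.~Hurault, ``Convergent plug-and-play image restoration with annealed noise levels,'' arXiv:2609.32393, 2026.

\bibitem{Chan}
S.~H. Chan, X.~Wang, and O.~A. Elgendy, ``Plug-and-play ADMM for image restoration: Fixed-point convergence and applications,'' \emph{IEEE Trans. Comput. Imag.}, vol.~3, no.~1, pp. 84--98, 2017.

\bibitem{GC}
R.~G. Gavaskar and K.~N. Chaudhury, ``On the proof of fixed-point convergence for plug-and-play ADMM,'' \emph{IEEE Signal Process. Lett.}, vol.~26, no.~12, pp. 1817--1821, 2019.

\bibitem{Shrestha}
R.~Shrestha and X.~Fu, ``Taming score-based denoisers in ADMM: A convergent plug-and-play framework,'' in \emph{Proc. ICLR}, 2026, arXiv:2603.10281.

\bibitem{BM}
E.~G. Birgin and J.~M. Mart\'inez, ``Complexity and performance of an augmented Lagrangian algorithm,'' arXiv:1907.02401, 2019.

\bibitem{Efron}
B.~Efron, ``Tweedie's formula and selection bias,'' \emph{J. Amer. Statist. Assoc.}, vol. 106, no. 496, pp. 1602--1614, 2011.

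\end{thebibliography}

\end{document}
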